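# Exact Backhaul Complexity of Hierarchical Federated Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hierarchical federated learning, $C$ clusters of $M$ devices aggregate gradients over fast wireless links and exchange models over a slow backhaul. Existing analyses credit additional clusters with a lower error floor. We ask whether they also reduce the number of backhaul rounds, and by how much. For least-squares losses on randomly drawn heterogeneous devices, we show that one backhaul round is worth an explicit number $K(M,C)$ of steps of the optimal centralized method. This number behaves as $\sqrt{M\ln C}$ while $\ln C\ll M$, and it saturates at $M$ when $C=4^M$. We give an algorithm, and a converse for all linear-span methods with unlimited intra-cluster communication. The two agree up to absolute constants once $C$ is polynomially large in $M$ and the condition number, and in the leading constant when $C$ is superpolynomial. The best earlier guarantee corresponds to $\sqrt M$ steps per round for every $C$. An over-the-air version tolerates uplink interference and has order-optimal latency.

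**Index Terms.** Federated learning, hierarchical systems, communication complexity, over-the-air computation.

## I. Introduction

Hierarchical federated learning (FL) uses two kinds of communication. Devices reach their edge server quickly, while information between clusters passes through a core server over a much slower backhaul. The MultiAirFed method of Azimi-Abarghouyi and Fodor [1] is built on this separation. Each of $C$ clusters of $M$ devices performs $\tau$ over-the-air gradient aggregations and $\gamma$ local steps between two backhaul rounds. The duration of a round does not depend on $C$, so arbitrarily many clusters can collaborate, and [1, Corollary 2] treats $C\to\infty$ with $M$ fixed. In that analysis, however, $C$ affects only the error floor. For condition number $\kappa$, the guaranteed contraction per round is at best $1-2/\kappa$, whatever $M$ and $C$ are.

This paper asks whether more clusters can also make learning *faster*. For least squares, the answer is given by

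$$
K(M,C)=\inf_{\theta>0}\frac{\frac12\ln C+M\ln\cosh\theta}{\theta}.\tag{1}
$$

The optimal centralized first-order method needs about $\frac{\sqrt\kappa}{4}\ln\frac1\varepsilon$ steps to reach accuracy $\varepsilon$. We show that, for large $C$, the best hierarchical method needs $K(M,C)$ times fewer backhaul rounds.

### A. Prior Art

Hierarchical FL with random grouping is analyzed in [2], and drift correction at both levels is developed in [3]. These works give upper bounds for particular algorithms.

When intra-cluster communication is free, a cluster acts as one machine holding $M$ functions. With arbitrary data placement, order $\sqrt\kappa\ln(1/\varepsilon)$ rounds are necessary [4]. Similarity of the local Hessians lowers this number [4]–[6], and for random data it saves a factor of about $M^{1/4}$ [5]. The closest result is that of Lee, Lin, Ma and Yang [7]. For randomly allocated convex functions, they obtain $\tilde O((1+\sqrt{\kappa/M})\ln(1/\varepsilon))$ rounds and a lower bound that matches up to logarithms. Their upper bound does not improve with $C$. Their lower bound hides powers of $\ln C$, which is where the effect studied here lies.

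For quadratics with uniformly bounded gradient noise, Woodworth et al. [8] show that each local step on a fresh sample is worth one accelerated step. We use their observation that linear updates commute with averaging. With random Hessians the noise is multiplicative, and we find that this full speedup requires exponentially many clusters. One-shot averaging and its bias are studied in [9], [10].

The order $\min\{M,\sqrt{M\ln C}\}$ has appeared in a different problem, that of estimating the distribution of the biases of $C$ coins tossed $M$ times each [11], [12]. In particular, [12] bounds the Bernstein coefficients of Chebyshev polynomials. Our Lemma 1 gives a version for noncommuting matrices with the sharp exponent. We also use de Casteljau's algorithm [13] and inexact Chebyshev iteration [14]. The converse combines the low-degree likelihood ratio [15], evaluated here at a complex parameter, with an interpolation argument of the kind used in population recovery [16].

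### B. Key Contributions

*Learning Method:* We propose a two-level method in which each cluster returns an unbiased estimate of a Chebyshev polynomial of the mean Hessian, applied to one vector. The core server needs only the average of these estimates.

*Transmission Schemes:* A sequential intra-cluster scheme attains the optimal constant. An over-the-air scheme uses $O(K)$ slots per round, tolerates uplink interference, and loses only a constant factor.

*Convergence Analysis and Converse:* We prove nonasymptotic upper and lower bounds on the number of rounds, both governed by (1). The upper bounds do not depend on the model dimension.

*System Design Insights:* Collaboration speeds up learning until $C=4^M$. Beyond order $K(M,C)$ intra-cluster iterations per round, further iterations and local steps save at most a constant factor in the worst case.

## II. System Model

### A. Network and Data

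There are $C$ collaborating clusters, indexed by $x$, each with $M$ devices, indexed by $y$. As in [1], the goal is to minimize $F=\frac1{CM}\sum_{x,y}F_y^x$. Its minimum is $F^*$.

**Assumption 1 (Heterogeneous Least Squares):** The local losses are

$$F_y^x(w)=\tfrac12w^\top H_y^xw-(b_y^x)^\top w,\qquad w\in\mathbb R^d.$$

The pairs $(H_y^x,b_y^x)$ are drawn independently from one unknown law, with $\delta I\preceq H_y^x\preceq LI$, $0<\delta<L$, and $G^2=\mathbb E\|b_y^x\|^2<\infty$.

Two devices may thus have entirely different Hessians and minimizers. An output $w$ has *accuracy* $\varepsilon\in(0,1)$ if

$$
\mathbb E\{F(w)-F^*\}\le \varepsilon\,\frac{G^2}{2\delta}.\tag{2}
$$

Here $G^2/(2\delta)$ is the worst-case gap of the initial model $w=0$. Put

$$
\kappa=\frac L\delta,\qquad a=\frac1{\kappa-1},\qquad \theta_0=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.
$$

Then $\cosh\theta_0=1+2a$ and $\theta_0\ge2/\sqrt\kappa$, with $\theta_0\sim2/\sqrt\kappa$ for large $\kappa$.

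Dividing all losses by $L-\delta$ leaves (2) unchanged. We therefore write $H_y^x=aI+P_y^x$ with $0\preceq P_y^x\preceq I$. A device computes $P_y^xv$ as $\nabla F_y^x(v)-\nabla F_y^x(0)-av$. We set $\bar P=\mathbb EP_y^x$, $\hat P=\frac1{CM}\sum_{x,y}P_y^x$, and $\|v\|_{\rm rms}=(\mathbb E\|v\|^2)^{1/2}$.

### B. Channel Model

An *intra-cluster iteration* is one downlink and one uplink transmission in the clusters. A *round* consists of any number of these, followed by one exchange with the core server. The backhaul and the downlink are error-free, which is a special case of the model in [1]. The uplink is either ideal or satisfies the following.

**Assumption 2 (Over-the-Air Uplink):** When $m$ devices of a cluster send $s_1,\dots,s_m$ simultaneously, their server obtains $\frac1m\sum_ys_y+\mathbf n$. Given the past and the transmitted vectors, the errors $\mathbf n$ at different servers have zero mean, are uncorrelated, and satisfy

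$$
\mathbb E\|\mathbf n\|^2\le\frac{\nu}{m^2}\sum_y\|s_y\|^2 .
$$

They do not depend on the data of devices that have not yet transmitted.

This is the form of the error under truncated channel inversion with a common normalizing factor and unbiased receive scaling. In the notation of [1], $\nu=e^{{\rm th}_1}-1+e^{2{\rm th}_1}\Psi/(\rho m)$, where $\Psi$ bounds the interference-plus-noise power. If every cluster activates $m$ devices per slot, the interference is proportional to $m$, so $\nu$ does not grow with $M$.

### C. Span Algorithms

Let $\mathcal W_0=\{0\}$. Let $\mathcal W_t^x$ be the smallest linear subspace that contains $\mathcal W_{t-1}$ and is closed under all the maps $w\mapsto\nabla F_y^x(w)$ of cluster $x$. Put $\mathcal W_t=\sum_x\mathcal W_t^x$. A *span algorithm with $T$ rounds* is any rule whose output lies in $\mathcal W_T$.

There is no limit on local computation, intra-cluster iterations or message sizes, and the coefficients may depend on all the data. Over ideal links, the class contains MultiAirFed with any $\tau$ and $\gamma$. It also allows momentum, control variates, and exact local proximal or Newton steps. Unlike the class in [4], it does not allow coordinate-wise scaling.

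We denote by $T^*(\varepsilon)$ the least $T$ for which a span algorithm has accuracy $\varepsilon$ for every law in Assumption 1 and every dimension $d$.

## III. Proposed Learning Method

Let $\mathsf T_j$ and $\mathsf U_j$ be the Chebyshev polynomials of the first and second kind. On $[-1,1]$ they satisfy $|\mathsf T_j|\le1$, $|\mathsf U_j|\le j+1$ and $(1-s^2)\mathsf U_j(s)^2\le1$. If $v_1=Xv_0+e_0$ and $v_{j+1}=2(Xv_j+e_j)-v_{j-1}$, then induction gives

$$
v_j=\mathsf T_j(X)v_0+\sum_{i<j}c_i\,\mathsf U_{j-1-i}(X)e_i,\tag{3}
$$

where $c_0=1$ and $c_i=2$ for $i\ge1$. The scalar case $X=s'$, $v_j=\mathsf T_j(s)$ reads

$$
\mathsf T_j(s')-\mathsf T_j(s)=(s'-s)\sum_{i<j}c_i\,\mathsf U_{j-1-i}(s')\mathsf T_i(s).\tag{4}
$$

Fix integers $1\le k\le M$ and $J\ge1$, and define

$$
S(z)=\mathsf T_k(1-2z),\qquad s_0=S(-a)=\cosh k\theta_0,
$$

$$
q(z)=\frac{s_0-S(z)}{a+z},\qquad \chi_j=\frac{c_j\mathsf U_{J-1-j}(s_0)}{\mathsf T_J(s_0)}\quad(0\le j<J).
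$$

By (4), $q/q(0)$ is a convex combination of the polynomials $\mathsf T_j(1-2z)$ with $j<k$, and $q(0)=(s_0-1)/a$. The $\chi_j$ are positive, and (4) with $s=1$ shows that their sum is at most $1/(s_0-1)$. Let $\psi=q\sum_{j<J}\chi_j\mathsf T_j(S)$. For $z\in[0,1]$ we obtain

$$
|\psi(z)|\le q(0)\sum_{j<J}\chi_j\le\frac1a,\qquad
|1-(a+z)\psi(z)|=\frac{|\mathsf T_J(S(z))|}{\mathsf T_J(s_0)}\le2e^{-Jk\theta_0}.\tag{5}
$$

Thus $\psi(\bar P)$ approximates the inverse of the mean Hessian.

In a *filter round* with polynomial $\varphi$, the core server broadcasts a vector $v$. Each participating cluster estimates $\varphi(\bar P)v$ as in Section IV, and the core server forms the average $\hat\varphi[v]$ of the estimates. The method below uses $T=n(J+1)$ rounds.

> **Algorithm 1**
>
> Set $w=0$ and repeat the following epoch $n$ times.
> 1. In one round, aggregate $v_0=-\nabla F(w)$.
> 2. In $J-1$ filter rounds, compute $v_1,\dots,v_{J-1}$ from $v_1=\hat S[v_0]$ and $v_{j+1}=2\hat S[v_j]-v_{j-1}$.
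> 3. In one filter round, compute $\Delta=\hat q\big[\sum_{j<J}\chi_jv_j\big]$. Set $w\leftarrow w+\Delta$.

## IV. Clustered Transmission Schemes

Repeated aggregation over the same devices produces polynomials of the cluster's own Hessian. These are biased estimates of polynomials of $\bar P$, and averaging over clusters does not remove the bias. Both schemes below avoid it by never multiplying the matrix of a device by itself. The price is variance, which the core server can average away. We drop the cluster index where possible.

### A. Sequential Scheme

We first record some properties of (1). For $c\ge1$,

$$
k\le K(M,c)\iff e^{k\theta}\le\sqrt c\,\cosh^M\theta\ \text{ for all }\theta\ge0.\tag{6}
$$

Optimizing over $\theta$ shows that $K(M,c)=M$ for $c\ge4^M$. Otherwise $K(M,c)=Ms$, where $s\in[0,1)$ solves

$$
(1+s)\ln(1+s)+(1-s)\ln(1-s)=\frac{\ln c}{M}.\tag{7}
$$

The left side equals $\sum_{j\ge1}s^{2j}/(j(2j-1))$, which lies between $s^2$ and $s^2\ln4$. Hence

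$$
\min\{M,\sqrt{M\log_4c}\}\le K(M,c)\le\min\{M,\sqrt{M\ln c}\},\tag{8}
$$

and $K(M,c)\sim\sqrt{M\ln c}$ when $\ln c=o(M)$.

Write $\varphi(z)=\sum_{i=0}^M\beta_i\binom Miz^i(1-z)^{M-i}$. The edge server sets $u_i=\beta_iv$ for $0\le i\le M$. For $y=1,\dots,M$ in turn, it uses device $y$ to perform the simultaneous updates

$$
u_i\leftarrow u_i+P_y(u_{i+1}-u_i),\qquad 0\le i\le M-y.
$$

It then returns $u_0$, which we write as $\Phi v$. This is de Casteljau's algorithm with a different matrix at each level, and it takes $M(M+1)/2$ intra-cluster iterations.

**Lemma 1.** *Let $\varphi$ have degree at most $k\le K(M,c)$, with $|\varphi|\le1$ on $[0,1]$. Then $\mathbb E\Phi=\varphi(\bar P)$, and every realization satisfies $\|\Phi\|^2\le(M+1)^3c$.*

*Proof.* Expand the ordered product

$$
Q(\zeta)=(I-P_M+\zeta P_M)\cdots(I-P_1+\zeta P_1)=\sum_iQ_i\zeta^i .
$$

The updates give $\Phi=\sum_i\beta_iQ_i$. By independence, $\mathbb EQ(\zeta)=(I-\bar P+\zeta\bar P)^M$, which proves the first claim.

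For $|\zeta|=1$, each factor of $Q(\zeta)$ is a normal matrix with eigenvalues in the closed unit disk. So $\|Q(\zeta)\|\le1$, and Parseval's identity gives $\sum_i\|Q_iv\|^2\le\|v\|^2$. By Cauchy–Schwarz, $\|\Phi\|^2\le\sum_i\beta_i^2$.

It remains to bound $\beta_i$. For $z\in\mathbb C$, define $\theta(z)\ge0$ by

$$
\cosh\theta(z)=|z|+|1-z|.\tag{9}
$$

Bernstein's lemma on polynomial growth states that $|\varphi(z)|\le e^{k\theta(z)}$. Take $r=i/M$, $|\zeta|=1$ and $z=r\zeta/(1-r+r\zeta)$. Then $|1-r+r\zeta|=1/\cosh\theta(z)$, and (6) gives

$$
\Big|\sum_j\beta_j\binom Mj(r\zeta)^j(1-r)^{M-j}\Big|=\frac{|\varphi(z)|}{\cosh^M\theta(z)}\le\sqrt c.
$$

The bound extends by continuity to the case $1-r+r\zeta=0$. The coefficient of $\zeta^i$ therefore has modulus at most $\sqrt c$. Since $i$ is a mode of the binomial law with parameters $M$ and $r$, we have $\binom Mir^i(1-r)^{M-i}\ge1/(M+1)$. Hence $|\beta_i|\le(M+1)\sqrt c$. ∎

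### B. Over-the-Air Scheme

Let $\tau\le M$. Each cluster forms $\tau$ disjoint groups of $m=\lfloor M/\tau\rfloor\ge M/(2\tau)$ devices and sets $u_0=v$. In slot $j=0,\dots,\tau-1$, the server broadcasts $u_j$, and the devices of a new group send $P_yu_j$ simultaneously. With $h_j$ the received average, the server computes

$$
u_1=u_0-h_0,\qquad u_{j+1}=2(u_j-h_j)-u_{j-1}.
$$

For $\varphi(z)=\sum_{j\le\tau}\alpha_j\mathsf T_j(1-z)$, it returns $\sum_j\alpha_ju_j$.

**Lemma 2.** *Let the $\alpha_j$ be nonnegative with sum one, and let the round use $C_0$ clusters that have not transmitted before. Under Assumption 2,*

$$
\|\hat\varphi[v]-\varphi(\bar P)v\|_{\rm rms}^2\le\frac{\tau^2}{C_0}\,e^{8(1+\nu)\tau^2/M}\,\|v\|_{\rm rms}^2 .
$$

*Proof.* Formula (3) applies with $X=I-\bar P$ and $e_j=\bar Pu_j-h_j$. Each group is independent of the past. Hence the $e_j$ are martingale differences, and they are uncorrelated across clusters.

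Let $\mathcal E_j=\mathbb E\{u_j^\top\bar Pu_j\}$ and $\lambda=4(1+\nu)/m$. Since $P_y^2\preceq P_y$, we have $4\,\mathbb E\|e_j\|^2\le\lambda\mathcal E_j$. The spectrum of $X$ lies in $[0,1]$, so

$$\bar P\,\mathsf U_l(X)^2\preceq(I-X^2)\mathsf U_l(X)^2\preceq I.$$

Then (3) yields $\mathcal E_j\le\|v\|_{\rm rms}^2+\lambda\sum_{i<j}\mathcal E_i$, and thus $\mathcal E_j\le(1+\lambda)^j\|v\|_{\rm rms}^2$. Using (3) again, for $j\le\tau$,

$$
\|u_j-\mathsf T_j(X)v\|_{\rm rms}^2\le\tau^2\lambda\sum_{i<j}\mathcal E_i\le\tau^2e^{\lambda\tau}\|v\|_{\rm rms}^2 .
$$

Finally, $\lambda\tau\le8(1+\nu)\tau^2/M$. Convex combinations preserve the bound, and averaging over the clusters divides it by $C_0$. ∎

## V. Convergence Analysis

Assumption 1 is in force throughout. We begin with the converse.

**Theorem 1.** *If $C\ge9\kappa^2/\varepsilon$, then*

$$
T^*(\varepsilon)\ge\frac{\ln(1/\varepsilon)-\ln64}{2\theta_0\,K(M,C)}-2.
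$$

*Proof.* See Appendix A. ∎

The upper bounds have the same form, with $C$ replaced by

$$
C_n=\frac{\varepsilon^{1/n}\,C}{2^{13}\,n\,\kappa^2J_0^5\,(M+1)^3},\qquad J_0=\Big\lceil\frac{\ln(16/\varepsilon)}{\theta_0}\Big\rceil .\tag{10}
$$

**Theorem 2.** *Let $n\ge1$ be an integer with $C_n\ge4$. Over ideal links, Algorithm 1 with the sequential scheme and suitable $k,J$ is a span algorithm that attains accuracy $\varepsilon$ in*

$$
T\le\frac{\ln(1/\varepsilon)+n\ln16}{2\theta_0\,\lfloor K(M,C_n)\rfloor}+2n
$$

*rounds.*

**Theorem 3.** *Let Assumption 2 hold, let $C_1\ge4$, and let $\tau$ be an integer with*

$$
1\le\tau\le\min\Big\{M,\sqrt{\tfrac{M\ln C_1}{8(1+\nu)}}\Big\}.
$$

*Then one epoch of Algorithm 1, applied to $F/2$ with the over-the-air scheme and with new clusters in each round, attains accuracy $\varepsilon$. It uses at most $\tau$ intra-cluster iterations per round and at most $\frac{\ln(16/\varepsilon)}{\theta_0\tau}+2$ rounds.*

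*Proofs.* See Appendix B. ∎

The following corollary shows that the bounds match.

**Corollary 1.** *Let $\frac1{CM}\le\varepsilon\le\frac1{128}$, and put $T_0=\dfrac{\ln(1/\varepsilon)}{2\theta_0K(M,C)}$.*

*(a) There is an absolute constant $A$ such that $T^*(\varepsilon)=\Theta(1+T_0)$ whenever $C\ge(2\kappa M)^A$. The implied constants are absolute.*

*(b) If $\ln C/\ln(2\kappa M)\to\infty$, $\varepsilon\to0$ and $T_0\to\infty$, then $T^*(\varepsilon)/T_0\to1$. If also $\kappa\to\infty$, this reads*

$$
T^*(\varepsilon)\sim\frac{\sqrt\kappa\,\ln(1/\varepsilon)}{4\,K(M,C)}.
$$

*Proof.* From (1), $K(M,c)\ge\frac{\ln c}{\ln C}K(M,C)$ for $1\le c\le C$. For the lower bounds, we use monotonicity of $T^*$ and apply Theorem 1 at $\varepsilon'=\max\{\varepsilon,9\kappa^2/C\}$.

(a) For large $A$ we have $C_4\ge\max\{4,C^{1/4}\}$, so $\lfloor K(M,C_4)\rfloor\ge K(M,C)/8$. Theorem 2 gives the upper bound. For large $A$ we also have $\ln\frac1{64\varepsilon'}\ge\frac18\ln\frac1\varepsilon$. Since $w=0$ is not accurate in the worst case, $T^*\ge\max\{1,T_0/8-2\}$.

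(b) Here $\ln(1/\varepsilon')\sim\ln(1/\varepsilon)$, which gives the lower bound. Let $n\to\infty$ with $n=o(T_0)$ and $n=o(\ln(1/\varepsilon))$. Then $\ln C_n\sim\ln C$. By (8), either $K(M,C_n)=M$, or $K(M,C_n)\ge\log_4C_n\to\infty$. In both cases $\lfloor K(M,C_n)\rfloor\sim K(M,C)$, and Theorem 2 gives the upper bound. ∎

As in the latency model of [1], let a backhaul exchange take time $t_{\rm BH}$, and let an intra-cluster iteration take time $t_{\rm I}$.

**Corollary 2.** *In the regime of Corollary 1(b), with $\varepsilon\ge C^{-1/2}$ and $\nu$ fixed, the over-the-air scheme has latency*

$$
O\left(\frac{\ln(1/\varepsilon)}{\theta_0}\Big(t_{\rm I}+\frac{t_{\rm BH}}{K(M,C)}\Big)\right).
$$

*Every span algorithm needs this order of latency, even over ideal links.*

*Proof.* We have $\ln C_1\ge(\frac12-o(1))\ln C$. By (8), the largest $\tau$ allowed in Theorem 3 is $\Theta(K(M,C))$, which gives the upper bound. Theorem 1 gives the lower bound on the backhaul term. For the other term, regard each device as its own cluster and each intra-cluster iteration as a round. Theorem 1 then applies with $K(1,CM)=1$. ∎

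The following remarks refer to the regime of Corollary 1(b).

**Remark 1.** When $\ln C=o(M)$ and $\kappa\to\infty$, we get $T^*\sim\frac14\sqrt{\kappa/(M\ln C)}\,\ln(1/\varepsilon)$. For least squares, this improves the bound of [7] by a factor of order $\sqrt{\ln C}$. When $C\ge4^M$, we get $T^*\sim\frac{\sqrt\kappa}{4M}\ln(1/\varepsilon)$, and the improvement is of order $\sqrt M$.

**Remark 2.** The saturation point is sharp on the exponential scale. If $C=e^{\lambda M}$ with fixed $\lambda<\ln4$, then (7) keeps $K/M$ bounded away from one. For $\lambda\ge\ln4$, each device in a cluster contributes one full accelerated step per round.

**Remark 3.** For a fixed total $N=CM$, the speedup is linear in $M$ up to $M\approx\log_4N$, and is of order $\sqrt{M\ln(N/M)}$ afterwards. This is the counterpart, for speed, of the preference for large clusters in [1, Remark 8].

**Remark 4.** Theorem 1 allows unlimited $\tau$ and $\gamma$, while Theorem 3 uses $\tau=O(K)$ and no local steps. Under the conditions of Corollary 2, additional work inside the clusters therefore saves at most a constant factor in rounds.

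## VI. Conclusions

We determined how the number of collaborating clusters affects the speed of hierarchical federated least squares. One backhaul round is worth $K(M,C)$ optimal centralized steps, and an over-the-air scheme attains this order under uplink interference.

The results concern large networks, and the constants in (10) are far too large to give guarantees for a handful of clusters. The converse is for span algorithms and uses high-dimensional instances. It applies to every loss class that contains these quadratics, but the matching algorithms are proved only for quadratics. Whether $K(M,C)$ is attainable for general smooth strongly convex losses remains open.

## Appendix A: Proof of Theorem 1

Suppose that a span algorithm with $T$ rounds has accuracy $\varepsilon$ for all laws and dimensions.

*Step 1: Reduction to functions of few clusters.* Fix $p_1,\dots,p_d\in[0,1]$. Give every device the all-ones vector $b$, so that $G^2=d$. Let $P_y^x$ be diagonal, with independent entries that are Bernoulli$(p_i)$ in coordinate $i$. Let $\xi_i\in\{0,1\}^{CM}$ collect the bits of all devices in coordinate $i$. Writing $\bar\xi$ for the average of the bits of $\xi$, the minimizer of $F$ has entries $w_i^*=1/(a+\bar\xi_i)$.

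Let $V_t$ be the span of the real functions on $\{0,1\}^{CM}$ that depend on at most $t$ clusters. A gradient map of cluster $x$ multiplies coordinate $i$ by a function of that cluster's bits in $\xi_i$ and then subtracts one. By induction on $t$, every $w\in\mathcal W_t$ has the form $w_i=f(\xi_i)$ for a single $f\in V_t$, which may depend on the data.

Put $\ell_f(\xi)=a^2\big(f(\xi)-\frac1{a+\bar\xi}\big)^2$. Since $F(w)-F^*\ge\frac a2\|w-w^*\|^2$, condition (2) implies

$$
\mathbb E\Big\{\min_{f\in V_T}\frac1d\sum_{i=1}^d\ell_f(\xi_i)\Big\}\le\varepsilon .
$$

Let $\mathbb E_p$ denote expectation under independent Bernoulli$(p)$ bits. Take any probability measure $\pi$ on $[0,1]$, and let $d\to\infty$ with the empirical law of the $p_i$ tending to $\pi$. The frequency of each of the finitely many patterns $\xi$ converges in probability to its probability under the mixture. For any $\eta>0$, all frequencies are therefore at least $1-\eta$ times their limits, with probability tending to one. Since $\ell_f\ge0$, it follows that

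$$\inf_{f\in V_T}\int\mathbb E_p\ell_f\,d\pi(p)\le\varepsilon.$$

The integral is convex and continuous in $f$. It is linear and weakly continuous in $\pi$, which ranges over a compact convex set. Sion's minimax theorem [17] gives $\inf_f\max_p\mathbb E_p\ell_f\le\varepsilon$. The infimum is attained because $\mathbb E_{1/2}\ell_f$ is coercive. We thus have one deterministic $f\in V_T$ with $\mathbb E_p\ell_f\le\varepsilon$ for all $p\in[0,1]$. In particular, $(\mathbb E_pf^2)^{1/2}\le2/a$.

*Step 2: A polynomial that is small on $[0,1]$.* The map $p\mapsto\mathbb E_pf$ is a polynomial, so it extends to complex arguments. Define

$$
R(z)=1-(a+z)\,\mathbb E_zf,\qquad\text{so that}\qquad R(-a)=1.
$$

For $p\in[0,1]$,

$$
a^2\,\mathbb E_p\Big(\frac1{a+\bar\xi}-\frac1{a+p}\Big)^2\le\frac{\mathbb E_p(\bar\xi-p)^2}{(a+p)^2}\le\frac{p}{CM(a+p)^2}\le\frac1{4aCM}\le\varepsilon .
$$

Together with Step 1, this gives

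$$
|R(p)|\le2\sqrt\varepsilon\;\frac{a+p}{a},\qquad p\in[0,1].\tag{11}
$$

*Step 3: Growth away from $[0,1]$.* Let $z\notin[0,1]$, let $\theta=\theta(z)$ be given by (9), and choose $p=|z|/\cosh\theta\in(0,1)$. For each cluster, set

$$
\Lambda_x=\prod_{y=1}^M\Big(\frac zp\Big)^{\xi_y^x}\Big(\frac{1-z}{1-p}\Big)^{1-\xi_y^x}.
$$

Under $\mathbb E_p$, the $\Lambda_x$ are independent with mean one, and

$$
\mathbb E_p|\Lambda_x|^2=\Big(\frac{|z|^2}p+\frac{|1-z|^2}{1-p}\Big)^M=\cosh^{2M}\theta .
$$

Moreover,

$$
\mathbb E_zf=\mathbb E_p\Big\{f\prod_x\Lambda_x\Big\}=\sum_{\mathcal S}\mathbb E_p\Big\{f\prod_{x\in\mathcal S}(\Lambda_x-1)\Big\},
$$

where $\mathcal S$ runs over all sets of clusters. The terms with $|\mathcal S|>T$ vanish because $f\in V_T$. The products for different $\mathcal S$ are orthogonal, so Cauchy–Schwarz gives

$$
|\mathbb E_zf|^2\le\frac4{a^2}\sum_{j\le T}\binom Cj(\cosh^{2M}\theta-1)^j\le\frac4{a^2}\big(C\cosh^{2M}\theta\big)^T .
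$$

The last step uses $\binom Cj\le\binom TjC^j$ and the binomial theorem.

Let $K_\theta$ denote the ratio in (1). Since $|z|\le e^\theta$ and $1/a=\kappa-1$,

$$
|R(z)|\le3\kappa\,e^{\theta}\,e^{T\theta K_\theta}.\tag{12}
$$

*Step 4: Interpolation.* For $|\zeta|\ge1$, let $z(\zeta)=(2-\zeta-\zeta^{-1})/4$. Then $\theta(z(\zeta))=\ln|\zeta|$, and the point $\zeta_0=e^{\theta_0}$ is mapped to $-a$. The function

$$
h(\zeta)=R(z(\zeta))\Big(\frac{\zeta_0-1}{\zeta_0-\zeta^{-1}}\Big)^2
$$

is holomorphic on $|\zeta|\ge1$. Its second factor has modulus at most one there, and modulus exactly $a/(a+z(\zeta))$ on the unit circle. Hence $|h|\le2\sqrt\varepsilon$ on the unit circle by (11), and $|h|$ obeys the bound (12) on $|\zeta|=e^\theta$. Also, $h(\zeta_0)=\zeta_0^2/(\zeta_0+1)^2\ge\frac14$.

Hadamard's three-circle theorem states that $\ln\max_{|\zeta|=e^\theta}|h|$ is convex in $\theta$. For $\theta\ge\theta_0$, it yields

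$$
\ln\frac14\le\Big(1-\frac{\theta_0}\theta\Big)\ln(2\sqrt\varepsilon)+\frac{\theta_0}\theta\big(\ln(3\kappa)+\theta+T\theta K_\theta\big).
$$

The hypothesis on $C$ gives $\ln\frac{3\kappa}{2\sqrt\varepsilon}\le\frac12\ln C\le\theta K_\theta$, and (8) gives $K_\theta\ge1$. Rearranging,

$$
\frac12\ln\frac1{64\varepsilon}\le(T+2)\,\theta_0K_\theta .
$$

This also holds for $\theta<\theta_0$, because then $\theta_0K_\theta\ge\frac12\ln C\ge\frac12\ln\frac1\varepsilon$. Taking the infimum over $\theta$ completes the proof. ∎

## Appendix B: Proofs of Theorems 2 and 3

In this appendix, all vector norms are $\|\cdot\|_{\rm rms}$. We first bound the error of one epoch.

**Lemma 3.** *Let $g=-\nabla F(w)$ at the start of an epoch, with $\|g\|\le D$, and let $\eta J^2\le\frac12$. Suppose that:*

1. *the aggregated vector satisfies $\|v_0-g\|\le\eta D$;*
2. *each filter round, with $\varphi\in\{S,\,q/q(0)\}$ and input $v$, satisfies $\|\hat\varphi[v]-\varphi(\bar P)v\|\le\eta\|v\|$;*
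3. *$\|(\hat P-\bar P)\psi(\bar P)g\|\le\eta\|\psi(\bar P)g\|$.*

*Then $\|\nabla F(w+\Delta)\|\le\big(2e^{-Jk\theta_0}+8\kappa J^2\eta\big)D$.*

*Proof.* Let $\omega=\max_{j<J}\|v_j-\mathsf T_j(S(\bar P))v_0\|$. For $j<J$ we have $\sum_{i<j}2(j-i)\le J^2$. So (3) gives $\omega\le\eta J^2(\|v_0\|+\omega)$. Hence $\omega\le2\eta J^2\|v_0\|$ and $\|v_j\|\le2\|v_0\|$. By (5) and $\|v_0\|\le\frac32D$,

$$
\|\Delta-\psi(\bar P)v_0\|\le\frac{\omega+2\eta\|v_0\|}{a}\le\frac{6\eta J^2D}{a}.
$$

Now decompose the new gradient as

$$
\begin{aligned}
-\nabla F(w+\Delta)={}&\big(I-(aI+\bar P)\psi(\bar P)\big)g-(\hat P-\bar P)\psi(\bar P)g\\
&-(aI+\hat P)\psi(\bar P)(v_0-g)-(aI+\hat P)\big(\Delta-\psi(\bar P)v_0\big).
\end{aligned}
$$

We have $\|aI+\hat P\|\le1+a=\kappa a$. The four terms are therefore bounded by $2e^{-Jk\theta_0}D$, $\kappa\eta D$, $\kappa\eta D$ and $6\kappa\eta J^2D$. ∎

In particular, an epoch multiplies the bound $D$ by at most $\sqrt{\varepsilon_0}$ if

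$$
J=\Big\lceil\frac{\ln(16/\varepsilon_0)}{2k\theta_0}\Big\rceil,\qquad\eta^2\le\frac{\varepsilon_0}{256\,\kappa^2J^4}.\tag{13}
$$

In Theorem 2, the same clusters serve in every round, so the input of a round depends on their data. The next lemma shows that averaging remains effective. Let $\mathcal V_t$ be the span of the square-integrable random vectors that depend on the data of at most $t$ clusters.

**Lemma 4.** *For each $x$, let $Z^x$ be a zero-mean matrix that depends only on cluster $x$, with $\|Z^x\|\le B$. If $v\in\mathcal V_{t-1}$, then $u=\frac1C\sum_xZ^xv$ lies in $\mathcal V_t$, and $\|u\|\le2B\sqrt{t/C}\,\|v\|$.*

*Proof.* Multiplication by $Z^x$ adds dependence on at most one cluster, so $u\in\mathcal V_t$. Let $\mathsf E_x$ integrate out cluster $x$, and put $\mathsf D_x=\mathrm{id}-\mathsf E_x$. These are commuting orthogonal projections in $L^2$. In the Hoeffding decomposition [18], an element of $\mathcal V_t$ has orthogonal components indexed by sets of at most $t$ clusters. The operator $\mathsf D_x$ keeps the components whose set contains $x$. Thus $\sum_x\|\mathsf D_xu\|^2\le t\|u\|^2$, and likewise for $v$.

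Since $\mathsf E_x(Z^x\mathsf E_xv)=0$, Cauchy–Schwarz gives

$$
C\|u\|^2=\sum_x\langle\mathsf D_xu,Z^x\mathsf E_xv\rangle+\sum_x\langle u,Z^x\mathsf D_xv\rangle\le2B\sqrt{Ct}\,\|u\|\|v\|.\qquad∎
$$

*Proof of Theorem 2.* Take $k=\lfloor K(M,C_n)\rfloor$, which is at least one by (8). Let $\varepsilon_0=\varepsilon^{1/n}$ and choose $J$ by (13). Then $J\le J_0$, and $T=n(J+1)\le2nJ$ satisfies the stated bound.

By induction, every vector held by the core server after $t$ rounds lies in both $\mathcal W_t$ and $\mathcal V_t$. By Lemma 1, the matrices $Z^x=\Phi^x-\varphi(\bar P)$ have zero mean and norm at most $2(M+1)^{3/2}\sqrt{C_n}$. Lemma 4 then gives condition 2 of Lemma 3 with

$$
\eta^2=\frac{16(M+1)^3C_nT}{C}\le\frac{\varepsilon_0}{256\,\kappa^2J^4},
$$

where the inequality follows from (10). Condition 3 follows from Lemma 4 with $Z^x=\frac1M\sum_yP_y^x-\bar P$ and $B=1$. Condition 1 holds because $v_0=g$.

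Initially $\|\nabla F(0)\|\le G$, so after $n$ epochs $\|\nabla F(w)\|^2\le\varepsilon G^2$. Since $F$ is $a$-strongly convex, (2) follows. ∎

*Proof of Theorem 3.* Halving the losses replaces $a$ by $a/2$ and $\bar P$ by $\bar P/2$. It replaces $\kappa$ by $2\kappa-1$, and $\theta_0$ by $\theta_0'=2\operatorname{arsinh}\sqrt{a/2}\ge\theta_0/2$. Below, $b$ and $G$ refer to the halved losses.

Take $k=\tau$, $\varepsilon_0=\varepsilon$ and $J=\lceil\ln(16/\varepsilon)/(2\tau\theta_0')\rceil\le J_0$. Then $T=J+1$ satisfies the stated bound, and $T\le C$ by (10). Assign to each round its own set of $C_0=\lfloor C/T\rfloor\ge C/(4J)$ clusters. We check the conditions of Lemma 3 with $\eta^2=16JM^2C_1/C$.

1. In the first round, one group in each assigned cluster sends its vectors $b_y^x$. Since $(1+\nu)/m\le\ln C_1\le C_1$, we get $\|v_0-\mathbb Eb\|^2\le C_1G^2/C_0$. Also $\|g-\mathbb Eb\|^2\le G^2/(CM)$. Hence $\|v_0-g\|\le\eta G$.
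2. Evaluated at $\bar P/2$, both $S$ and $q/q(0)$ are convex combinations of the $\mathsf T_j(I-\bar P)$ with $j\le\tau$. By Lemma 2 and the choice of $\tau$, the relative mean-square error is at most $\tau^2C_1/C_0\le\eta^2$.
3. Since $g\in\mathcal V_1$, this condition follows from Lemma 4 with $t=2$ and $B=1$.

Finally, (10) and $(M+1)^3\ge2M^2$ give $\eta^2\le\varepsilon/(256(2\kappa)^2J^4)$. So (13) holds for the halved losses, and $\|\nabla F(w)\|^2\le\varepsilon G^2$. As before, this implies (2). ∎

## References

[1] S. M. Azimi-Abarghouyi and V. Fodor, "Scalable hierarchical over-the-air federated learning," *IEEE Trans. Wireless Commun.*, 2024, arXiv:2211.16162.

[2] J. Wang, S. Wang, R.-R. Chen, and M. Ji, "Demystifying why local aggregation helps: Convergence analysis of hierarchical SGD," in *Proc. AAAI*, 2022.

[3] W. Fang, D.-J. Han, E. Chen, S. Wang, and C. G. Brinton, "Hierarchical federated learning with multi-timescale gradient correction," in *Proc. NeurIPS*, 2024.

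[4] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," in *Proc. NeurIPS*, 2015.

[5] Y. Zhang and L. Xiao, "DiSCO: Distributed optimization for self-concordant empirical loss," in *Proc. ICML*, 2015.

[6] R. Wang, "Hessian-similar optimization with capped participation: Lower bounds and virtual masters," arXiv:2610.33835, 2026.

[7] J. D. Lee, Q. Lin, T. Ma, and T. Yang, "Distributed stochastic variance reduced gradient methods and a lower bound for communication complexity," arXiv:1507.07595, 2015.

[8] B. Woodworth et al., "Is local SGD better than minibatch SGD?" in *Proc. ICML*, 2020.

[9] Y. Zhang, J. C. Duchi, and M. J. Wainwright, "Communication-efficient algorithms for statistical optimization," *J. Mach. Learn. Res.*, vol. 14, 2013.

[10] M. Dereziński and M. W. Mahoney, "Distributed estimation of the inverse Hessian by determinantal averaging," in *Proc. NeurIPS*, 2019.

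[11] K. Tian, W. Kong, and G. Valiant, "Learning populations of parameters," in *Proc. NeurIPS*, 2017.

[12] R. K. Vinayak, W. Kong, G. Valiant, and S. Kakade, "Maximum likelihood estimation for learning populations of parameters," in *Proc. ICML*, 2019.

[13] L. Ramshaw, "Blossoms are polar forms," *Comput. Aided Geom. Design*, vol. 6, 1989.

[14] G. H. Golub and M. L. Overton, "The convergence of inexact Chebyshev and Richardson iterative methods for solving linear systems," *Numer. Math.*, vol. 53, 1988.

[15] D. Kunisky, A. S. Wein, and A. S. Bandeira, "Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio," arXiv:1907.11636, 2019.

[16] Y. Polyanskiy, A. T. Suresh, and Y. Wu, "Sample complexity of population recovery," in *Proc. COLT*, 2017.

[17] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, 1958.

[18] B. Efron and C. Stein, "The jackknife estimate of variance," *Ann. Statist.*, vol. 9, 1981.
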